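# A Short Proof of the First Variation over Variational Parameter Space, with a Corrected Descent Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) with mixtures can be posed as the minimization of the negated evidence lower bound (ELBO) over a mixing distribution. The main theorem of Nguyen, Sakurai and Mamitsuka (2025) identifies the first variation of this objective, from which their algorithms are derived. We prove that theorem with one monotone limit and one exchange of integrals. The proof assumes only that the objective is finite, and it covers arbitrary component families and mixing measures. We then turn to the discrete-time descent bounds built on the theorem. Two examples show that they are false as stated, and we give short proofs of corrected versions.

## 1 Introduction

VI approximates an intractable posterior by a tractable distribution. When the posterior has several modes, it is natural to use a mixture and to optimize the distribution $\rho$ of the component parameters. Nguyen, Sakurai and Mamitsuka (2025), hereafter NSM, do so by moving the components along a preconditioned Wasserstein gradient and reweighting them by mirror descent. Both updates are defined through the first variation of the objective, which is their Theorem 1.

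Their proof expands the objective as a nested integral, adds and subtracts a cross term, and passes to the limit separately in two of the resulting pieces. The exchanges of limit and integral are left unjustified. We avoid the expansion: at each value of the latent variable, the integrand is a convex function of a single number, the mixture density.

This note makes two contributions.

First, we give a *short and complete proof of the first variation theorem*. Convexity makes the difference quotient monotone, so there is no decomposition, no remainder to estimate and no regularity assumption.

Second, we *correct the descent bounds* of NSM (their Propositions 3 and 5). The weight step holds as claimed. The transport step does not, and we prove it with one additional moment assumption and a modified constant. Examples show that neither change can be omitted.

## 2 Related Work

We recall the objective, and then the earlier work on its derivative and on its decrease along the updates.

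### 2.1 VI over Mixing Distributions

Let $q(z|\lambda)$ be a jointly measurable family of probability densities in $z$, indexed by $\lambda\in\Omega$. Let $f(z)=-\log\pi(D,z)$ be the negated log joint density. For a finite nonnegative measure $\rho$ on $\Omega$, write

$$
q_\rho(z)=\int q(z|\lambda)\,d\rho(\lambda),\qquad h_\rho(z)=f(z)+\log q_\rho(z).
$$

The negated ELBO is

$$
\mathcal L(\rho)=\int q_\rho h_\rho\,dz=\int\varphi_z\big(q_\rho(z)\big)\,dz,\qquad \varphi_z(x)=x\big(f(z)+\log x\big). \tag{1}
$$

We use $\log 0=-\infty$ and $0\cdot(\pm\infty)=0$, and we call $\mathcal L(\rho)$ finite when the integrand is integrable. A mixture with finite objective vanishes almost everywhere on $\{f=+\infty\}$. We therefore discard that set and take $f$ real-valued.

### 2.2 First Variations

The formula for the first variation is known. Daudel, Douc and Portier (2021) use it as the gradient in their mirror descent scheme. Lambert et al. (2022, Appendix F) derive it for Gaussian components. Lim and Johansen (2024) state it for general kernels, assuming that $\mathbb E_{q(\cdot|\lambda)}|h_\rho|$ is finite for all $\lambda$ and $\rho$.

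Formally, the formula is an instance of the chain rule, so the content of a proof lies in differentiating under the integral. For this we borrow a classical device, monotone convergence of convex difference quotients, which Csiszár (1975) used for relative entropy along a segment. We claim neither the formula nor the device. Our point is that, applied to (1), the device proves the whole theorem.

### 2.3 Descent Lemmas

Daudel, Douc and Portier (2021, Theorem 1) show that the weight update decreases the objective for learning rates in $(0,1]$. Our treatment of that step condenses the argument of NSM, and we claim no new idea there.

For the transport step, we use a Taylor expansion along the particle paths, as do Korba et al. (2020) and NSM. Huix et al. (2024) use it to obtain a descent lemma for Gaussian mixtures with fixed variance, with a constant that depends on the number of particles. We control the interaction between particles by the standard convexity of Fisher information.

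## 3 Main Results

### 3.1 First Variation over Variational Parameter Space

Define

$$
g_\rho(\lambda)=\mathbb E_{z\sim q(\cdot|\lambda)}\big[f(z)+\log q_\rho(z)\big]+1.
$$

The following theorem says that $\delta\mathcal L(\rho)=g_\rho$.

**Theorem 1** (First variation of $\mathcal L$). *Let $\rho$ and $\nu$ be finite nonnegative measures with $\mathcal L(\rho)$ and $\mathcal L(\nu)$ finite, and let $\chi=\nu-\rho$. Then*

$$
\lim_{\varepsilon\downarrow0}\frac{\mathcal L(\rho+\varepsilon\chi)-\mathcal L(\rho)}{\varepsilon}=\int g_\rho\,d\chi:=\int g_\rho\,d\nu-\int g_\rho\,d\rho, \tag{2}
$$

*where both sides exist in $[-\infty,\infty)$.*

*Moreover, let $\rho$ be a probability measure and let $g_\rho(\lambda)$ be finite. For independent samples $\lambda_k\sim\rho$ and $z_i\sim q(\cdot|\lambda)$, almost surely,*

$$
g_\rho(\lambda)=\lim_{S\to\infty}\lim_{K\to\infty}\frac1S\sum_{i=1}^S\Big[f(z_i)+\log\Big(\frac1K\sum_{k=1}^Kq(z_i|\lambda_k)\Big)\Big]+1. \tag{3}
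$$

The proof is in Appendix A. It rests on one observation: the secant slopes of $\varphi_z$ decrease to its tangent slope as the step shrinks.

**Remark 1.** The hypothesis loses nothing. If $\mathcal L$ has a finite derivative at $\rho$ in a direction $\chi$, then $\nu=\rho+\varepsilon_0\chi$ has finite objective for some $\varepsilon_0>0$, and (2) applies after rescaling $\chi$. This includes the directions $\chi\in\mathcal P(\Omega)$ used by NSM and the usual directions of total mass zero. Equation (3) makes their Monte Carlo approximation precise.

**Remark 2.** Bounding a second-order Taylor remainder would not give this generality. The quadratic term involves $\int q_\chi^2/q_\rho\,dz$, which is infinite already for $q_\rho=\mathcal N(0,1)$ and $q_\chi=\mathcal N(0,2)$.

### 3.2 Position Update

From now on, $\Omega\subset\mathbb R^d$ is convex with nonempty interior, and $q(z|\lambda)$ is positive and twice continuously differentiable in $\lambda$. The preconditioner $\mathbf C(\lambda)$ is measurable and symmetric, with $0\prec\mathbf C(\lambda)\preceq c\mathbf I$. The position update is

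$$
\bar\rho_n=(\mathbf I+\eta\mathbf Cv_n)_\#\rho_n,\qquad v_n=-\nabla g_{\rho_n}, \tag{4}
$$

and we assume that it keeps the particles in $\Omega$.

Write $\mathbb E_\lambda$ for expectation under $q(\cdot|\lambda)$, and $\nabla$ for differentiation in $\lambda$. The assumptions of NSM are, for all $\lambda\in\Omega$ and $\rho\in\mathcal P(\Omega)$:

**(A1)** $\mathbb E_\lambda\|\nabla\log q(z|\lambda)\|^2\le\alpha$.

**(A2)** $\mathbb E_\lambda\|\nabla^2\log q(z|\lambda)\|_{\rm op}\le\beta$.

**(A3)** $\mathbb E_\lambda|f|\le M_1$ and $\mathbb E_\lambda|\log q_\rho|\le M_2$.

Their Proposition 3 asserts that, with $\kappa=(\alpha+\beta)(M_1+M_2)$ and $\eta<2/\kappa$,

$$
\mathcal L(\bar\rho_n)-\mathcal L(\rho_n)\le-\eta\Big(1-\frac{\kappa\eta}{2}\Big)\langle v_n,\mathbf Cv_n\rangle_{L^2(\rho_n)}. \tag{5}
$$

Section 4 disproves this. Their argument uses the invalid inequality $\mathbb E|XY|\le\mathbb E|X|\,\mathbb E|Y|$. It also omits the motion of the mixture density from the second derivative, and it loses one factor of $\mathbf C$. We assume the moment bound that the invalid inequality was meant to supply:

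**(A4)** For some $\kappa$ and all $\lambda,\rho$,
$$
\mathbb E_\lambda\Big[\big(\|\nabla\log q(z|\lambda)\|^2+\|\nabla^2\log q(z|\lambda)\|_{\rm op}\big)\,|h_\rho(z)|\Big]\le\kappa.
$$

If $|f|\le M_1$ and $|\log q_\rho|\le M_2$ pointwise, then (A4) holds with the value of $\kappa$ in NSM.

All four assumptions hold for nondegenerate Gaussian components when $\Omega$ is compact and $|f|$ grows at most polynomially. Indeed, $|\log q_\rho(z)|$ is then at most a constant times $1+\|z\|^2$, uniformly in $\rho$. Hence every integrand above has uniformly polynomial growth.

**Proposition 2.** *Assume (A1)–(A4), and let $\kappa'=c(\kappa+\alpha)$. For every $\eta>0$,*

$$
\mathcal L(\bar\rho_n)-\mathcal L(\rho_n)\le-\eta\Big(1-\frac{\kappa'\eta}{2}\Big)\langle v_n,\mathbf Cv_n\rangle_{L^2(\rho_n)}. \tag{6}
$$

The proof is in Appendix B. The bound holds for finitely or infinitely many particles, with the same constant.

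### 3.3 Weight Update

For a bounded function $g$ and $\mu\in\mathcal P(\Omega)$, let $d\mu^+\propto e^{-\eta g}d\mu$. Then $\eta\int g\,d(\rho-\mu)+\mathrm{KL}(\rho,\mu)$ differs from $\mathrm{KL}(\rho,\mu^+)$ by a constant, so $\mu^+$ is its unique minimizer. This is the familiar mirror descent formula (NSM, Theorem 4). The weight update is therefore

$$
d\rho_{n+1}\propto\exp(-\eta g_{\bar\rho_n})\,d\bar\rho_n. \tag{7}
$$

**Proposition 3.** *Assume (A3). For every $\eta>0$,*

$$
\mathcal L(\rho_{n+1})-\mathcal L(\bar\rho_n)\le-\Big(\frac1\eta-1\Big)\mathrm{KL}(\rho_{n+1},\bar\rho_n)-\frac1\eta\mathrm{KL}(\bar\rho_n,\rho_{n+1}).
$$

The proof is in Appendix C. Adding the two propositions and dropping the last term gives the corrected form of Proposition 5 of NSM. Summing over iterations then gives a rate.

**Corollary.** *Assume (A1)–(A4). Let $0<\eta<\min\{2/\kappa',1\}$ and $c_\eta=\eta(1-\kappa'\eta/2)$. Then*

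$$
\mathcal L(\rho_{n+1})-\mathcal L(\rho_n)\le-c_\eta\langle v_n,\mathbf Cv_n\rangle_{L^2(\rho_n)}-\Big(\frac1\eta-1\Big)\mathrm{KL}(\rho_{n+1},\bar\rho_n),
$$

*and*

$$
\min_{0\le i<n}\langle v_i,\mathbf Cv_i\rangle_{L^2(\rho_i)}\le\frac{\mathcal L(\rho_0)-\inf_{\mathcal P(\Omega)}\mathcal L}{c_\eta n}.
$$

## 4 Counterexamples

Both examples have a one-dimensional parameter and piecewise constant densities.

**Assumptions (A1)–(A3) are insufficient.** Let $\Omega=\mathbb R$ and $\mathbf C=1$. Fix an integer $N\ge4$, and put $p(\lambda)=(2+\sin N\lambda)/N^2$. On the latent space $[0,2]$, define

$$
\big(q(z|\lambda),f(z)\big)=\begin{cases}(p(\lambda),\,N^2),&0\le z<1,\\ (1-p(\lambda),\,0),&1\le z\le2.\end{cases}
$$

We have $N^{-2}\le p\le3N^{-2}$, $|p'|\le1/N$ and $|p''|\le1$. Hence

$$
\mathbb E_\lambda|\nabla\log q|^2=\frac{(p')^2}{p(1-p)}\le2,\qquad \mathbb E_\lambda|\nabla^2\log q|\le2|p''|+2\le4,
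$$

$$
1\le\mathbb E_\lambda f\le3,\qquad \mathbb E_\lambda|\log q_\rho|\le\frac{3\log N^2}{N^2}-\log\Big(1-\frac3{N^2}\Big)<1.
$$

So (A1)–(A3) hold with $(\alpha+\beta)(M_1+M_2)=24$ for every $N$. The last two bounds also give $0\le\mathcal L\le3$ on $\mathcal P(\Omega)$.

Take $\rho_0$ uniform on $[0,2\pi]$, and let $\bar p=\int p\,d\rho_0=2/N^2$. Since $\log\frac{\bar p}{1-\bar p}\ge-\log N^2\ge-N^2/2$,

$$
|v_0(\lambda)|=|p'(\lambda)|\Big(N^2+\log\frac{\bar p}{1-\bar p}\Big)\ge\frac N2|\cos N\lambda|,\qquad\text{so}\qquad\|v_0\|^2_{L^2(\rho_0)}\ge\frac{N^2}8.
$$

With $\eta=1/24$, inequality (5) demands a decrease of at least $N^2/384$. This exceeds $3$ when $N\ge34$, which is impossible. Proposition 5 of NSM demands at least the same decrease from the combined update, so it fails too. Letting $N\to\infty$ also rules out every other constant that depends only on $\alpha,\beta,M_1,M_2$.

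**The constant must change even under pointwise bounds.** Let $\Omega=[-a,a]$ with $0<a<1$, and let $\mathbf C=c$. On the latent space $[0,1]$, take $f=0$, and let $q(z|\lambda)$ equal $1+\lambda$ on the left half and $1-\lambda$ on the right half.

We may take $\alpha=\beta=(1-a^2)^{-1}$, with pointwise bounds $M_1=M_2=-\log(1-a)$. Thus (A4) holds with $\kappa=(\alpha+\beta)(M_1+M_2)$, which tends to $0$ as $a\to0$.

Start from the point mass $\rho_0=\delta_\lambda$, with $\lambda$ small. Then

$$
\mathcal L(\delta_\lambda)=\tfrac12\lambda^2+O(\lambda^4),\qquad v_0(\lambda)=-\tfrac12\log\tfrac{1+\lambda}{1-\lambda}=-\lambda+O(\lambda^3).
$$

For fixed $\eta$, it follows that

$$
\mathcal L(\bar\rho_0)-\mathcal L(\rho_0)=-\eta\Big(1-\frac{c\eta}2\Big)c\lambda^2+O(\lambda^4),\qquad\langle v_0,\mathbf Cv_0\rangle_{L^2(\rho_0)}=c\lambda^2+O(\lambda^4).
$$

Any valid constant in (6) is therefore at least $c$. Since $c(\kappa+\alpha)\to c$ as $a\to0$, the constant in Proposition 2 is asymptotically attained. In particular, neither the factor $c$ nor the term $\alpha$ can be removed.

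## 5 Conclusions

The first variation of the mixture ELBO follows, with no assumption beyond finiteness, from the convexity of $x\log x$. The second derivative of the same function produces the Fisher information term that is missing from the descent bound of NSM.

Theorem 1 is proved in full. The descent bound for the positions is proved only in corrected form, since the original is false. It concerns exact gradients and updates that remain in $\Omega$, and it does not cover the sampled updates used in practice.

## Appendix A: Proof of Theorem 1

*Proof.* The function $\varphi_z$ is convex and continuous on $[0,\infty)$. Its slope at $q_\rho(z)$ is $h_\rho(z)+1$, which is $-\infty$ where $q_\rho(z)=0$. Hence, as $\varepsilon$ decreases from $1$ to $0$,

$$
D_\varepsilon:=\frac{\varphi_z\big(q_\rho+\varepsilon(q_\nu-q_\rho)\big)-\varphi_z(q_\rho)}{\varepsilon}\ \ \searrow\ \ (q_\nu-q_\rho)(h_\rho+1).
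$$

The function $D_1$ is integrable by hypothesis, so monotone convergence gives

$$
\frac{\mathcal L(\rho+\varepsilon\chi)-\mathcal L(\rho)}{\varepsilon}=\int D_\varepsilon\,dz\ \longrightarrow\ \int(q_\nu-q_\rho)(h_\rho+1)\,dz=\int g_\rho\,d\nu-\int g_\rho\,d\rho.
$$

The last equality is Fubini–Tonelli. It applies because $q_\rho(h_\rho+1)$ is integrable, and $q_\nu(h_\rho+1)$ is at most the integrable function $D_1+q_\rho(h_\rho+1)$. This proves (2).

For (3), apply the strong law of large numbers twice. Conditionally on the $z_i$, it sends each inner average to $q_\rho(z_i)$, which is almost surely in $(0,\infty)$ because $g_\rho(\lambda)$ is finite. It then sends the average of the $h_\rho(z_i)$ to $g_\rho(\lambda)-1$. ∎

## Appendix B: Proof of Proposition 2

*Proof.* We first record the bounds that justify differentiation. For $q=q(z|\lambda)$ we have $\nabla^2q=q\,(\nabla\log q\,\nabla\log q^\top+\nabla^2\log q)$. The assumptions and Cauchy–Schwarz therefore give

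$$
\begin{aligned}
\int\|\nabla q\|\,dz&\le\sqrt\alpha,&\int\|\nabla q\|\,|h_\rho|\,dz&\le\sqrt{\kappa(M_1+M_2)},\\
\int\|\nabla^2q\|_{\rm op}\,dz&\le\alpha+\beta,&\int\|\nabla^2q\|_{\rm op}\,|h_\rho|\,dz&\le\kappa.
\end{aligned}\tag{8}
$$

Take Taylor's formula for $q(z|\cdot)$ with integral remainder, multiply by $h_\rho$, and integrate in $z$. By (8), the remainder is at most $\kappa/2$ times the squared increment. Thus $\nabla g_\rho=\int\nabla q\,h_\rho\,dz$, and this gradient is bounded.

Set $u=\eta\mathbf Cv_n$ and $\lambda_t=\lambda+tu(\lambda)$. For $0\le t\le1$, define

$$
q_t(z)=\int q(z|\lambda_t)\,d\rho_n(\lambda),\qquad F_t=q_t(f+\log q_t-1).
$$

Each $q_t$ is the mixture density of a measure in $\mathcal P(\Omega)$, and $\int(F_1-F_0)\,dz=\mathcal L(\bar\rho_n)-\mathcal L(\rho_n)$.

By (8) and Fubini, for almost every $z$ the positive function $t\mapsto q_t(z)$ has an absolutely continuous derivative. Its first two derivatives are obtained by differentiating under the integral. Therefore

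$$
\dot F_t=\dot q_t(f+\log q_t),\qquad\ddot F_t=\ddot q_t(f+\log q_t)+\frac{\dot q_t^2}{q_t}.
$$

By (8), the first term of $\ddot F_t$ has $L^1(dz)$ norm at most $\kappa\|u\|^2_{L^2(\rho_n)}$. For the second term, Cauchy–Schwarz in $\lambda$ and (A1) give

$$
\int\frac{\dot q_t^2}{q_t}\,dz\le\iint q(z|\lambda_t)\,\big\langle\nabla\log q(z|\lambda_t),u(\lambda)\big\rangle^2\,d\rho_n(\lambda)\,dz\le\alpha\|u\|^2_{L^2(\rho_n)}.
$$

We may thus integrate $F_1-F_0=\dot F_0+\int_0^1(1-t)\ddot F_t\,dt$ in $z$, which yields

$$
\mathcal L(\bar\rho_n)-\mathcal L(\rho_n)\le\langle\nabla g_{\rho_n},u\rangle_{L^2(\rho_n)}+\frac{\kappa+\alpha}2\|u\|^2_{L^2(\rho_n)}.
$$

The first term equals $-\eta\langle v_n,\mathbf Cv_n\rangle_{L^2(\rho_n)}$. Since $\mathbf C^2\preceq c\mathbf C$, we also have $\|u\|^2_{L^2(\rho_n)}\le c\eta^2\langle v_n,\mathbf Cv_n\rangle_{L^2(\rho_n)}$. This proves (6). ∎

## Appendix C: Proof of Proposition 3

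*Proof.* Write $\rho=\bar\rho_n$, $\nu=\rho_{n+1}$ and $w=d\nu/d\rho$. By (7) and (A3), $\log w=-\eta g_\rho+\text{const}$ is bounded. Substituting $h_\nu=h_\rho+\log(q_\nu/q_\rho)$ into (1) gives

$$
\mathcal L(\nu)-\mathcal L(\rho)=\int g_\rho\,d(\nu-\rho)+\mathrm{KL}(q_\nu,q_\rho).
$$

The first term equals

$$
-\frac1\eta\int\log w\,d(\nu-\rho)=-\frac1\eta\big[\mathrm{KL}(\nu,\rho)+\mathrm{KL}(\rho,\nu)\big].
$$

For the second term, draw $\lambda\sim\rho$ and then $z\sim q(\cdot|\lambda)$, so that $q_\nu(z)/q_\rho(z)=\mathbb E[w(\lambda)\,|\,z]$. Jensen's inequality for $x\log x$ gives $\mathrm{KL}(q_\nu,q_\rho)\le\mathbb E[w\log w]=\mathrm{KL}(\nu,\rho)$. Adding the two terms proves the claim. ∎
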